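# Tie-breaking by noise in neural network models of exchangeable sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic permutation-equivariant network gives equal outputs to equal inputs. A stochastic network can separate them by using independent noise at each element. How reliably can it do so if it is $\Lambda$-Lipschitz in the noise? We show that the outputs of tied inputs stay together with probability at least $\exp(-C\Lambda^2\log^2\Lambda)$, however much noise is supplied. This holds for every pattern of ties, including those for which the Borsuk–Ulam theorem fails. For a fixed noise dimension and outputs of dimension at least two, we determine the optimal probability up to constant factors. It is a power of $\Lambda$ whose exponent depends on the prime factorizations of the multiplicities in the input. In particular, a stack of equivariant modules achieves a better rate than a single module exactly when those multiplicities are not all powers of one prime.

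---

We consider a neural network that maps a sequence $\mathbf{x}_n=(x_1,\dots,x_n)$ to a random sequence $\mathbf{Y}_n$. Bloem-Reddy and Teh [3, 4] showed that an equivariant conditional distribution with conditionally independent outputs is represented by a module

$$Y_i=g(\eta_i,x_i,\mathbb{M}_{\mathbf{x}_n}), \tag{1}$$

where the $\eta_i$ are i.i.d. noise variables and $\mathbb{M}_{\mathbf{x}_n}=\sum_i\delta_{x_i}$ is the empirical measure. They proposed building networks by stacking such modules. When $x_i=x_j$, only the noise distinguishes $Y_i$ from $Y_j$. This causes no difficulty if the modules are merely measurable. A Lipschitz network, however, must return nearly equal outputs whenever the noise variables are also nearly equal. That event becomes arbitrarily rare as the dimension of the noise grows, which leads to the question:

*Given enough noise, can a network with a fixed Lipschitz constant break ties with probability arbitrarily close to one?*

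We show that it cannot, and we find how much each additional noise coordinate helps.

Noise is a standard means of breaking symmetry in equivariant networks; see Lawrence et al. [7]. Dym et al. [5] found topological obstructions to continuous canonicalization, a related deterministic task. Salmona et al. [11] proved dimension-free lower bounds for Lipschitz generators of multimodal distributions. Their bounds come from isoperimetry and need separated modes, whereas the set of acceptable outputs here is typically connected. The closest mathematical work concerns zeros of equivariant maps. If $n$ is a prime power, an equivariant map from a sufficiently connected free complex to $(\mathbb{R}^m)^n$ must take a value whose entries are all equal [9, 12]. For every other $n$ and $m\ge2$, Avvakumov, Karasev and Skopenkov [1] showed that such values can be avoided on every finite free complex; see [2] for $m=1$. One might therefore expect the answer to our question to be yes for six tied inputs. Our first theorem shows that it is no, by means of a circle symmetry that the network itself does not have. Our second requires extending the construction of [1] to actions that are not free.

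Section 1 sets up the problem. Section 2 states the results and describes an architecture that breaks ties well. Appendix A contains the proofs.

## 1 Preliminaries

Outputs take values in $\mathbb{R}^m$, and norms are Euclidean. Element $i$ receives private noise $\xi_i\sim N(0,I_d)$. We also allow shared noise $\zeta$, a standard Gaussian vector of any finite dimension. All noise variables are independent. Uniform noise is a Lipschitz image of Gaussian noise, so our lower bounds cover it as well.

**Definition 1.** A **$\Lambda$-Lipschitz network** is a measurable map $\mathbf{Y}_n=F(\mathbf{x}_n,\boldsymbol{\xi}_n,\zeta)\in(\mathbb{R}^m)^n$ that is $\Lambda$-Lipschitz in $(\boldsymbol{\xi}_n,\zeta)$ and satisfies

$$F(\sigma\cdot\mathbf{x}_n,\sigma\cdot\boldsymbol{\xi}_n,\zeta)=\sigma\cdot F(\mathbf{x}_n,\boldsymbol{\xi}_n,\zeta)\quad\text{for every permutation }\sigma\in\mathbb{S}_n. \tag{2}$$

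Every stack of modules (1) satisfies (2), with $\xi_i$ collecting the noise used at element $i$ in all layers. Conversely, without shared noise, (2) makes $Y_i$ a function of $(x_i,\xi_i)$ and the empirical measure of these pairs. Thus $F$ is a module that appends the noise, followed by a noiseless module. We place no restriction on width or depth.

Fix an input $\mathbf{x}_n$. Let $I_1,\dots,I_s$ be the classes of indices on which it takes equal values. Their sizes $n_1,\dots,n_s$ are the masses of the atoms of $\mathbb{M}_{\mathbf{x}_n}$. We assume that there is a tie, so that $s<n$. Unconditional generation of an exchangeable sequence is the case $s=1$.

**Definition 2.** Let $\bar Y_a$ be the average of the outputs over $I_a$. The output **collapses** if

$$\sum_{a=1}^s\sum_{i\in I_a}|Y_i-\bar Y_a|^2<1. \tag{3}$$

We write $\mathcal{E}_d(\Lambda)$ for the infimum of the probability of (3) over $\Lambda$-Lipschitz networks with private noise of dimension $d$, and set $\mathcal{E}_\infty(\Lambda)=\inf_d\mathcal{E}_d(\Lambda)$.

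Replacing the threshold $1$ by $\epsilon^2$ amounts to replacing $\Lambda$ by $\Lambda/\epsilon$. Avoiding collapse is a weak requirement: it suffices to separate any one tied pair by a constant distance.

## 2 Main results

The first result answers the question above.

**Theorem 3 (Collapse under unlimited noise).** *There is an absolute constant $C$ such that, for every input with a tie, every $m\ge1$ and every $\Lambda\ge1$,*

$$\mathcal{E}_\infty(\Lambda)\ge\exp(-CB^2\log^2B),\quad\text{where }B=\operatorname{lcm}(n_1,\dots,n_s)\,(n-s)\,m\,\Lambda. \tag{4}$$

The right-hand side of (4) also bounds from below the total variation error in generating any distribution that never collapses. An example with $s=1$ is a Gaussian sample standardized to have mean zero and variance one.

Note that the bound comes from the functional equivariance (2), and not from the symmetry of the output distribution. For $n=3$ and $m=1$, the standardized sample is uniform on a circle, so it is exactly a Lipschitz image of one Gaussian variable.

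The second result gives the optimal rate for each noise dimension. For a prime $p$, let $(k)_p$ be the largest power of $p$ dividing $k$, and define

$$Q=\max_{p\text{ prime}}\ \sum_{a=1}^s(n_a)_p. \tag{5}$$

Then $s<Q\le n$, and $Q=n$ exactly when all the $n_a$ are powers of one prime (allowing $p^0=1$). We write $\asymp$ for equality up to positive constant factors on $\Lambda\ge1$.

**Theorem 4 (Collapse exponent).** *For $m\ge2$ and $d\ge1$,*

$$\mathcal{E}_d(\Lambda)\asymp\Lambda^{-\alpha},\quad\text{where }\alpha=(n-Q)\,d+(Q-s)\min\{d,m\}. \tag{6}$$

*The constants depend only on $n$, $m$ and $d$. The lower bound also holds for $m=1$.*

Once $d\ge m$, each further noise coordinate adds exactly $n-Q$ to the exponent. Some values for $d\ge m\ge2$ are shown below.

| Multiplicities | $(5)$ | $(6)$ | $(8)$ | $(12)$ | $(2,3)$ | $(2,4)$ |
|---|---|---|---|---|---|---|
| $Q$ | $5$ | $3$ | $8$ | $4$ | $4$ | $6$ |
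| $\alpha$ | $4m$ | $3d+2m$ | $7m$ | $8d+3m$ | $d+2m$ | $4m$ |

The exponent is not additive over classes, because (5) uses the same prime for all of them. A tied pair has exponent $m$ and a tied triple has exponent $2m$, however large $d$ is. For an input consisting of a pair and a triple, the exponent grows without bound.

Finally, we compare a single module with a stack, leaving the noise dimension unrestricted. The constants here depend only on $n$ and $m$.

**Proposition 5 (One module versus many).**

- (i) *Among $\Lambda$-Lipschitz networks of the form $Y_i=g(\xi_i,x_i,\mathbb{M}_{\mathbf{x}_n})$, the infimum of the probability of collapse is of order $\Lambda^{-(n-s)m}$.*
- (ii) *If $Q=n$, then also $\mathcal{E}_\infty(\Lambda)\asymp\Lambda^{-(n-s)m}$.*
- (iii) *If $Q<n$ and $m\ge2$, then $\mathcal{E}_\infty(\Lambda)\le\exp(-c\log^2\Lambda)$ for some $c>0$ and all large $\Lambda$.*

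By (iii), the bound (4) cannot in general be replaced by a power of $\Lambda$. Two points remain open when $Q<n$: the exact decay of $\mathcal{E}_\infty$, between (4) and (iii), and the exponent for scalar outputs when $d>1$.

### 2.1 How to build a network that rarely collapses

If $Q=n$, it is optimal up to constants to output $Y_i=\Lambda\xi_i$ with $d=m$. If $Q<n$ and $m\ge2$, one does better by repeating a layer that uses one scalar of fresh noise per element.

Let $G$ be the group of permutations that preserve each class. Let $W\subset(\mathbb{R}^m)^n$ consist of the sequences that sum to zero on each class, and let $\Sigma$ be its unit sphere. Appendix A.5 constructs maps $f_t$ of the unit ball of $W$ into itself, jointly Lipschitz in the point and in $t\in[0,1]$, such that

$$f_0\text{ is }G\text{-equivariant},\qquad f_t(\Sigma)\subset\Sigma,\qquad f_1\text{ is constant}. \tag{7}$$

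For $u\in\mathbb{R}^n$, let $\operatorname{gap}(u)$ be the smallest value of $|u_i-u_j|$ over distinct indices in a common class. Choose $\sigma_u\in G$ so that $\sigma_u^{-1}\cdot u$ is sorted within each class. For a parameter $\delta>0$, the layer is

$$\mu(u,y)=\sigma_u\cdot f_{t(u)}(\sigma_u^{-1}\cdot y),\qquad t(u)=\min\{1,\operatorname{gap}(u)/\delta\}. \tag{8}$$

The network starts from $y=0$. A layer whose noise is well separated places the state on $\Sigma$, and every later layer keeps it there. Collapse therefore requires poorly separated noise in every layer. A stack of depth proportional to $\log\Lambda$ attains the bound in (iii).

## References

[1] S. Avvakumov, R. Karasev, and A. Skopenkov. Stronger counterexamples to the topological Tverberg conjecture. arXiv:1908.08731.

[2] S. Avvakumov and S. Kudrya. Vanishing of all equivariant obstructions and the mapping degree. arXiv:1910.12628.

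[3] B. Bloem-Reddy and Y. W. Teh. Neural network models of exchangeable sequences. Workshop paper, 2018.

[4] B. Bloem-Reddy and Y. W. Teh. Probabilistic symmetries and invariant neural networks. *Journal of Machine Learning Research*, 21, 2020.

[5] N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *International Conference on Machine Learning*, 2024.

[6] M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 13:178–215, 2003.

[7] H. Lawrence, V. Portilheiro, Y. Zhang, and S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. In *International Conference on Learning Representations*, 2025.

[8] V. D. Milman. A few observations on the connections between local theory and some other fields. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317. Springer, 1988.

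[9] M. Özaydin. Equivariant maps for the symmetric group. Preprint, University of Wisconsin–Madison, 1987.

[10] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

[11] A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? In *Advances in Neural Information Processing Systems 35*, 2022.

[12] A. Yu. Volovikov. On a topological generalization of the Tverberg theorem. *Mathematical Notes*, 59:324–326, 1996.

## A Proofs of the main results

We use $G$, $W$ and $\Sigma$ from Section 2.1, and write $V$ for the space of all the noise. At the fixed input, a network is a $G$-equivariant map on $V$. Conversely, any such map defines a network: extend it to the orbit of the input by (2), and by zero elsewhere.

The left-hand side of (3) is the squared norm of the projection of the output onto $W$. We may therefore work with $G$-equivariant, $\Lambda$-Lipschitz maps $F:V\to W$. Collapse is then the event $|F(Z)|<1$, for a standard Gaussian $Z\in V$.

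### A.1 A small-ball inequality

We rely on the following form of the Borsuk–Ulam theorem.

**Proposition 6 (Özaydin [9], Volovikov [12]).** *Let $A=(\mathbb{Z}/p)^\ell$, with $p$ prime, act orthogonally on a space $U$ of dimension $k\ge1$, fixing no nonzero vector. Every continuous equivariant map from a finite, $(k-1)$-connected, free $A$-complex to $U$ has a zero.*

The next result converts zeros into probability. It is an equivariant relative of Gromov's Gaussian waist inequality [6], with cruder constants. The proof uses the observation of Maurey and Pisier [10] that position and velocity are independent when one rotates between independent Gaussian vectors.

**Proposition 7 (Equivariant small-ball inequality).** *Let $A$ and $U$ be as in Proposition 6, and let $A$ act orthogonally on $\mathbb{R}^N$. If $\Phi:\mathbb{R}^N\to U$ is equivariant and $L$-Lipschitz, with $L\ge1$, then for $Z\sim N(0,I_N)$,*

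$$P[\,|\Phi(Z)|<1\,]\ge\frac{1}{2|A|}\,(64k|A|L)^{-k}. \tag{9}$$

*Proof.* Let $Z_0,\dots,Z_k$ be independent copies of $Z$, and write $Z(t)=\sum_jt_jZ_j$ for $t$ in the unit sphere $S^k$. Put $u=(1-|\Phi|)_+$ and $h(t)=u(Z(t))$.

The join of $k+1$ copies of $A$ consists of formal convex combinations $\sum_jw_jg_j$. It is free and $(k-1)$-connected. By Proposition 6, the equivariant map

$$\textstyle\sum_jw_jg_j\mapsto\Phi\big(\sum_j\sqrt{w_j}\,g_jZ_j\big)$$

has a zero for every realization of the $Z_j$. For each fixed $(g_0,\dots,g_k)$, the vectors $g_jZ_j$ are again independent standard Gaussians. A union bound gives

$$P[\max h=1]\ge|A|^{-(k+1)}. \tag{10}$$

Suppose that $h(t_0)=1$, and let $\psi=h+|\nabla h|/L$, which is defined almost everywhere. For almost every unit-speed geodesic $\gamma$ starting at $t_0$, and all $\theta\in[0,1/L]$, we have $1\le h(\gamma(\theta))+\int_0^{1/L}|\nabla h|\circ\gamma$. Average over $\theta$ and apply Hölder's inequality:

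$$1\le\int_0^1\psi(\gamma(v/L))\,dv\le2\Big(\int_0^1\psi(\gamma(v/L))^{2k}\,v^{k-1}\,dv\Big)^{1/(2k)}.$$

Here we used $\int_0^1v^{-(k-1)/(2k-1)}dv\le2$. Since $\theta\le2\sin\theta$ on $[0,1]$, it follows that

$$1\le\tfrac12(8L)^k\int_0^{1/L}\psi(\gamma(\theta))^{2k}\sin^{k-1}\theta\,d\theta.$$

Now average over the direction of $\gamma$. The ratio of the volumes of $S^k$ and $S^{k-1}$ is at most $\pi$. With $dt$ the uniform probability measure on $S^k$, we obtain

$$\mathbf{1}\{\max h=1\}\le2(8L)^k\int_{S^k}\psi(t)^{2k}\,dt. \tag{11}$$

Fix $t$ and an orthonormal basis $e_1,\dots,e_k$ of $t^\perp$. The vectors $Z(t),Z(e_1),\dots,Z(e_k)$ are independent standard Gaussians. Almost surely $u$ is differentiable at $Z(t)$, and the components of $\nabla h(t)$ are $\langle\nabla u(Z(t)),Z(e_j)\rangle$. Given $Z(t)$, they are i.i.d. centered Gaussians of variance at most $L^2$. They vanish if $u(Z(t))=0$, since $u$ then has a minimum at $Z(t)$.

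A standard Gaussian vector $\Gamma\in\mathbb{R}^k$ satisfies $\mathbb{E}|\Gamma|^{2k}\le(3k)^k$. Hence, by Minkowski's inequality,

$$\mathbb{E}\,\psi(t)^{2k}\le(1+\sqrt{3k})^{2k}\,P[u(Z)>0]\le(8k)^k\,P[\,|\Phi(Z)|<1\,].$$

Taking expectations in (11) and comparing with (10) proves (9). $\square$

### A.2 Equivariant maps of degree zero

Let $\lambda$ be a partition of $\{1,\dots,n\}$ that refines the classes, and let $b(\lambda)$ be its number of blocks. Write $H_\lambda\subset G$ for the subgroup that preserves each block. The stabilizer in $G$ of any sequence has this form.

The subspace $W^\lambda$ fixed by $H_\lambda$ consists of the sequences in $W$ that are constant on blocks. Its unit sphere $\Sigma^\lambda$ has dimension $(b(\lambda)-s)m-1$. An equivariant map to $\Sigma$ sends points fixed by $H_\lambda$ into $\Sigma^\lambda$.

For $s=1$ and the partition into singletons, the following result is Lemma 10 of [1]. We use the method of that paper, which changes the degree near individual orbits. The additional step is to identify which $\lambda$ it can handle.

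**Proposition 8 (Degree zero on a fixed sphere).** *If $m\ge2$ and $b(\lambda)>Q$, there is a continuous $G$-equivariant map $f:\Sigma\to\Sigma$ whose restriction to $\Sigma^\lambda$ has degree zero.*

*Proof.* For $y\in\Sigma$, let $\nu(y)=|G\cdot y\cap\Sigma^\lambda|$. We first show that every integer of the form

$$1\pm\nu(y_1)\pm\dots\pm\nu(y_\ell) \tag{12}$$

is the degree on $\Sigma^\lambda$ of an equivariant map.

Applying the same rotation of $\mathbb{R}^m$ to all entries of $y$ preserves $\nu(y)$. Since $m\ge2$, we may use such rotations to make the orbits of the $y_j$ disjoint. Surround all points of these orbits by disjoint closed caps of a small radius $2\rho$.

For each center $y$, the subspace of $W$ fixed by its stabilizer has dimension at least $m\ge2$. It therefore contains a unit vector $w_y\perp y$, and we can choose these vectors so that $w_{\sigma\cdot y}=\sigma\cdot w_y$. Let $J_y$ be the reflection along $w_y$ if the orbit of $y$ carries a plus sign in (12), and the identity otherwise.

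Define $f$ to be the identity outside the caps. On the cap about $y$, for unit vectors $v\perp y$, set

$$f(y\cos\theta+v\sin\theta)=\begin{cases}-y\cos(\pi\theta/\rho)+J_yv\,\sin(\pi\theta/\rho),&0\le\theta\le\rho,\\ y\cos(2\theta-2\rho)+v\sin(2\theta-2\rho),&\rho\le\theta\le2\rho.\end{cases}$$

This map is continuous and equivariant. A cap whose center is outside $\Sigma^\lambda$ misses $\Sigma^\lambda$, because some element of $H_\lambda$ moves it to a disjoint cap.

If each inner cap $\{\theta\le\rho\}$ were sent to its center, the resulting map of $\Sigma^\lambda$ would be homotopic to the identity. Under $f$, each inner cap with center $y\in\Sigma^\lambda$ instead wraps once around $\Sigma^\lambda$. Since $w_y\in W^\lambda$, it contributes $+1$ to the degree if $J_y$ is a reflection, and $-1$ otherwise. This gives (12).

It remains to show that no prime $p$ divides all the $\nu(y)$, since Bézout's identity then makes (12) zero for a suitable list. Suppose that $p$ does. Because $b(\lambda)>Q$, some class $I_a$ contains $b'>q:=(n_a)_p$ blocks. Let their sizes be $l_1,\dots,l_{b'}$.

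Take a subset $J\subset I_a$ of size $j$, with $0<j<n_a$, and a nonzero $e\in\mathbb{R}^m$. Let $y\in\Sigma$ be a positive multiple of $(\mathbf{1}_J-\frac{j}{n_a}\mathbf{1}_{I_a})\,e$. Its orbit is in bijection with the $j$-element subsets of $I_a$, and $\nu(y)$ counts those that are unions of blocks. Thus $\nu(y)$ is the coefficient of $X^j$ in $\prod_i(1+X^{l_i})$. Our supposition gives

$$\prod_{i=1}^{b'}(1+X^{l_i})=1+X^{n_a}=(1+X^{n_a/q})^q\quad\text{in }\mathbb{F}_p[X]. \tag{13}$$

As $p\nmid n_a/q$, every root of the right-hand side in $\overline{\mathbb{F}}_p$ has multiplicity exactly $q$.

We claim that the $b'$ factors on the left have a common root. For $p=2$, it is $1$. For odd $p$, an element of multiplicative order $2^{v+1}$ is a root of $1+X^l$ exactly when $(l)_2=2^v$. An element of order $2(l_i)_2$ is thus a root of the $i$th factor, and hence of $1+X^{n_a}$. This forces $(l_i)_2=(n_a)_2$ for every $i$, so any element of order $2(n_a)_2$ is a common root. Therefore $b'\le q$, a contradiction. $\square$

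We will also use a smoothing step. A continuous equivariant map from a compact invariant subset of a Euclidean $G$-space to $\Sigma$ is homotopic to a Lipschitz equivariant map. To obtain one, approximate the map within $1/2$ by a polynomial map, average over $G$, and normalize.

### A.3 Proof of Theorem 3

The proof evaluates the network along a random loop of noise vectors. Time shifts of the loop form a circle group. That group contains $\mathbb{Z}/p$ for arbitrarily large $p$, so Proposition 7 can make many Fourier coefficients of the output small at once. Using a circle action to remove low frequencies goes back to Gromov's argument for two-dimensional sections in Dvoretzky's theorem; see [8]. To control the high frequencies independently of the noise dimension, we construct a loop whose velocity is independent of its position.

*The loop.* Let $\sigma\in G$ act as a single cycle on each class. It has order $r=\operatorname{lcm}(n_1,\dots,n_s)\ge2$ and fixes no nonzero vector of $W$. Put $D=\dim W=(n-s)m$, so that $B=rD\Lambda\ge2$.

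Replace $V$ by its complexification, letting $F$ ignore the imaginary part. Gaussian vectors are standard on the underlying real space, so the output distribution is unchanged. Now $V=\bigoplus_{j=0}^{r-1}V_j$, where $\sigma$ acts on $V_j$ by $e^{2\pi\mathrm{i}j/r}$. Define $T_\theta:V\oplus V\to V$ by

$$T_\theta(z',z'')=\sum_{j=0}^{r-1}\Big(\sqrt{1-j/r}\;e^{\mathrm{i}j\theta}z'_j+\sqrt{j/r}\;e^{\mathrm{i}(j-r)\theta}z''_j\Big). \tag{14}$$

Then $T_{\theta+2\pi/r}=\sigma T_\theta$. Also $T_\theta=T_0R_\theta$, where $R_\theta$ is the unitary action of the circle that multiplies $z'_j$ by $e^{\mathrm{i}j\theta}$ and $z''_j$ by $e^{\mathrm{i}(j-r)\theta}$. With a dot denoting the derivative in $\theta$, on each $V_j$ we have

$$T_\theta T_\theta^*=1,\qquad\dot T_\theta T_\theta^*=\mathrm{i}\Big[\big(1-\tfrac jr\big)j+\tfrac jr(j-r)\Big]=0,\qquad\dot T_\theta\dot T_\theta^*=j(r-j)\le\frac{r^2}{4}. \tag{15}$$

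Let $Z$ be a standard Gaussian vector in $V\oplus V$. By (15), for each $\theta$ the vector $T_\theta Z$ is standard Gaussian in $V$ and is independent of $\dot T_\theta Z$.

Define the output loop $y_z(\theta)=F(T_\theta z)$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on the circle. Since $y_z(\theta+2\pi/r)=\sigma\cdot y_z(\theta)$, the mean of $y_z$ is fixed by $\sigma$. It is therefore zero.

*Low frequencies.* For an integer $K\ge1$, let $U$ be the space of $W$-valued real trigonometric polynomials with frequencies $1,\dots,K$. It has dimension $2KD$. Let $\Phi(z)$ be the orthogonal projection of $y_z$ onto $U$.

The map $\Phi$ is $\Lambda$-Lipschitz. Because $y_{R_\phi z}(\theta)=y_z(\theta+\phi)$, it is equivariant for the circle acting on $U$ by time shifts. Choose a prime $p$ with $K<p\le2K$. The subgroup $\mathbb{Z}/p$ of the circle fixes no nonzero element of $U$. Proposition 7, applied to $4\Phi$, gives

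$$P[\,\|\Phi(Z)\|<1/4\,]\ge\beta:=\frac{1}{4K}\,(1024DK^2\Lambda)^{-2KD}. \tag{16}$$

*High frequencies.* The loop $y_Z$ is Lipschitz and has mean zero, so Parseval's identity gives $\|y_Z-\Phi(Z)\|\le\|\dot y_Z\|/K$.

For fixed $\theta$, the map $F$ is almost surely differentiable at $T_\theta Z$, and then $\dot y_Z(\theta)=F'(T_\theta Z)\,\dot T_\theta Z$. By (15), conditionally on $T_\theta Z$ this is a centered Gaussian vector in $W$ with covariance at most $(r\Lambda/2)^2$ times the identity. Hence

$$\mathbb{E}\exp\big(|\dot y_Z(\theta)|^2/(r\Lambda)^2\big)\le2^{D/2}.$$

By Jensen's inequality and Fubini's theorem, the same bound holds with $\|\dot y_Z\|$ in place of $|\dot y_Z(\theta)|$. Markov's inequality yields

$$P[\,\|y_Z-\Phi(Z)\|\ge1/4\,]\le2^{D/2}\exp\Big(-\frac{K^2}{16r^2\Lambda^2}\Big). \tag{17}$$

*Choice of $K$.* The exponent in (17) is quadratic in $K$, while $\log(1/\beta)$ grows only like $K\log K$. Take $K=\lceil C_0r^2D\Lambda^2\log B\rceil$ with $C_0\ge3$. For an absolute constant $C_1$,

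$$\log(2/\beta)+D\le C_1KD\log(C_0B),\qquad\frac{K^2}{16r^2\Lambda^2}\ge\frac{C_0}{16}\,KD\log B.$$

Since $B\ge2$, a sufficiently large absolute constant $C_0$ makes the right-hand side of (17) at most $\beta/2$.

Thus $\|y_Z\|<1/2$ with probability at least $\beta/2$. On that event, $|y_Z(\theta)|<1$ on at least three quarters of the circle. Each $y_Z(\theta)$ has the distribution of the network output, so by Fubini's theorem the probability of collapse is at least $3\beta/8$. Finally, $\log(8/(3\beta))=O(KD\log B)=O(B^2\log^2B)$, which is (4). $\square$

### A.4 Proof of Theorem 4

*Lower bound.* For a partition $\lambda$, split the noise as $Z=Z_1+Z_2$, where $Z_1$ is its projection onto the subspace $V^\lambda$ fixed by $H_\lambda$. The two parts are independent, and $Z_2$ is standard Gaussian in dimension $(n-b(\lambda))d$. Since $F$ is $\Lambda$-Lipschitz,

$$\begin{aligned}P[\,|F(Z)|<1\,]&\ge P[\,|Z_2|\le1/(2\Lambda)\,]\;P[\,|F(Z_1)|<1/2\,]\\&\ge c\,\Lambda^{-(n-b(\lambda))d}\;P[\,|F(Z_1)|<1/2\,].\end{aligned} \tag{18}$$

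Moreover, $F(V^\lambda)\subset W^\lambda$.

If $d\le m$, let $\lambda$ be the partition into classes. Then $F(Z_1)=0$, and (18) has exponent $(n-s)d=\alpha$.

If $d>m$, let $p$ attain the maximum in (5), and write $(n_a)_p=p^{v_a}$. Identify $I_a$ with $(\mathbb{Z}/p)^{v_a}\times\{1,\dots,n_a/p^{v_a}\}$, and let the first coordinate determine the blocks of $\lambda$. Then $b(\lambda)=Q$.

The group $A=\prod_a(\mathbb{Z}/p)^{v_a}$ acts by translating first coordinates. It preserves $V^\lambda$ and $W^\lambda$. It is transitive on the blocks of each class, so it fixes no nonzero vector of $W^\lambda$. Proposition 7, applied to $2F:V^\lambda\to W^\lambda$ with $k=(Q-s)m$, bounds the last probability in (18) from below by $c\Lambda^{-(Q-s)m}$. The total exponent is $\alpha$.

*Upper bound.* If $d\le m$, pad each $\xi_i$ with zeros and output $\Lambda\xi_i$. The left-hand side of (3) is then $\Lambda^2$ times a chi-squared variable with $(n-s)d=\alpha$ degrees of freedom, as required.

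Assume now that $d>m\ge2$. Applying the normal distribution function to each coordinate, we may take the private noise $u$ to be uniform on $[0,1]^N$, where $N=nd$. We will retract most of the cube onto a subcomplex, and map that subcomplex to $\Sigma$.

Triangulate the cube according to the order of its $N$ coordinates. This triangulation is $G$-invariant. The vertices of any simplex are zero-one vectors with distinct numbers of ones, so a permutation that preserves a simplex fixes it pointwise.

In the barycentric subdivision, write $u=\sum_{j=0}^Nt_j(u)v_j$, where $v_j$ is the barycenter of a $j$-dimensional simplex of the original triangulation. The functions $t_j(u)$ and $t_j(u)v_j$ are continuous and piecewise linear; the former are invariant and the latter equivariant. Let $\mathcal{K}$ be the subcomplex spanned by the barycenters of simplices of dimension greater than $N-\alpha$. Put

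$$\tau(u)=\sum_{j>N-\alpha}t_j(u),\qquad R(u)=\frac{1}{\tau(u)}\sum_{j>N-\alpha}t_j(u)v_j\in\mathcal{K},$$

where $R(u)$ is defined when $\tau(u)>0$. The vector $(t_0(u),\dots,t_N(u))$ is uniform on the standard simplex. Therefore $\tau(u)$ is distributed as the $\alpha$th smallest of $N$ independent uniform variables, and

$$P[\tau(u)<\delta]\le\binom{N}{\alpha}\delta^\alpha. \tag{19}$$

A $j$-simplex of $\mathcal{K}$ corresponds to a chain $\Delta_0\subsetneq\dots\subsetneq\Delta_j$ of original simplices with $\dim\Delta_0\ge N-\alpha+1$. Its stabilizer is that of $\Delta_j$. This is some $H_\lambda$, and it fixes $\Delta_j$ pointwise. With $b=b(\lambda)$, we get $N-\alpha+1+j\le\dim\Delta_j\le bd$. If $b\le Q$, this implies

$$j\le(Q-s)m-1-(Q-b)d\le(b-s)m-1=\dim\Sigma^\lambda. \tag{20}$$

We construct an equivariant map $\varphi:\mathcal{K}\to\Sigma$ one orbit of simplices at a time, in order of increasing dimension. Consider a $j$-simplex with stabilizer $H_\lambda$. Its boundary has already been mapped into $\Sigma^\lambda$.

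- If $b\le Q$, then by (20) the sphere $\Sigma^\lambda$ is nonempty and $(j-1)$-connected. The map extends over the simplex with values in $\Sigma^\lambda$.
- If $b>Q$, compose the entire map constructed so far with the map $f$ of Proposition 8. The restriction of $f$ to $\Sigma^\lambda$ has degree zero and is therefore null-homotopic. The new boundary map extends over the simplex with values in $\Sigma^\lambda$.

In either case, equivariance determines the map on the rest of the orbit. After finitely many steps we obtain $\varphi$. By the smoothing step in Appendix A.2, we may take it to be Lipschitz.

Define $\Psi(u)=\tau(u)\varphi(R(u))$, with $\Psi(u)=0$ when $\tau(u)=0$. Then $\Psi$ is equivariant and $|\Psi|=\tau$. Using primes for values at a second point, for $\tau,\tau'>0$ we have

$$|\Psi-\Psi'|\le|\tau-\tau'|+\operatorname{Lip}(\varphi)\,\tau|R-R'|,\qquad\tau|R-R'|\le|\tau R-\tau'R'|+\sqrt N\,|\tau-\tau'|.$$

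If $\tau$ or $\tau'$ is zero, then $|\Psi-\Psi'|=|\tau-\tau'|$. Both $\tau$ and $\tau R$ are continuous and piecewise linear, so $\Psi$ has a finite Lipschitz constant $L_0$. The network $F=(\Lambda/L_0)\Psi$ collapses exactly when $\tau(u)<L_0/\Lambda$. By (19), this has probability $O(\Lambda^{-\alpha})$. $\square$

### A.5 Proof of Proposition 5

(i) The module $Y_i=\Lambda\xi_i$ with $d=m$ gives the upper bound.

For the lower bound, the outputs of a single module are independent, and identically distributed within each class. By the Gaussian Poincaré inequality and Chebyshev's inequality, each lies within $\sqrt{2m}\,\Lambda$ of its mean with probability at least $1/2$. Partition that ball into $M\le C\Lambda^m$ sets of diameter less than $n^{-1/2}$. By convexity, the $n_a$ outputs of class $a$ fall into a common set with probability at least $2^{-n_a}M^{1-n_a}$. If this happens in every class, the output collapses. Multiplying over the classes gives the claim.

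(ii) The upper bound follows from (i). When $Q=n$, apply Proposition 7 directly to $F:V\to W$, with the group $A$ of Appendix A.4 and $k=(n-s)m$. The resulting constant does not depend on the noise dimension.

(iii) Since $n>Q$, Proposition 8 applies to the partition into singletons. After smoothing, it gives a Lipschitz equivariant map $f_0:\Sigma\to\Sigma$ of degree zero. Choose a homotopy $f_t$ from $f_0$ to a constant $y_0\in\Sigma$. We may take it to be Lipschitz, by approximating it with a normalized polynomial map and joining the two ends to $f_0$ and $y_0$ along normalized line segments. Extend it to the unit ball by

$$f_t(\rho y)=\rho f_t(y)+(1-\rho)\,t\,y_0,\qquad y\in\Sigma,\quad 0\le\rho\le1.$$

The extension is jointly Lipschitz and satisfies (7).

The permutation $\sigma_u$ in (8) is ambiguous only when $\operatorname{gap}(u)=0$. In that case $\mu(u,y)=f_0(y)$ for every choice, so $\mu$ is well defined, continuous and equivariant. For some $C_2\ge1$ independent of $\delta$, it is $C_2$-Lipschitz in $y$. It is also $(C_2/\delta)$-Lipschitz in $u$ on each closed convex region where a fixed permutation sorts $u$. By subdividing line segments, the same bound holds on all of $\mathbb{R}^n$.

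Let $u^1,\dots,u^d\in\mathbb{R}^n$ be the $d$ coordinates of the private Gaussian noise. Set $y^0=0$ and $y^\ell=\mu(u^\ell,y^{\ell-1})$. The output $y^d$ has Lipschitz constant at most $dC_2^d/\delta\le(2C_2)^d/\delta$. By (7), it lies on $\Sigma$ unless $\operatorname{gap}(u^\ell)<\delta$ for every $\ell$, an event of probability at most $(n^2\delta)^d$. Choose

$$\delta=\Lambda^{-1/2},\qquad d=\Big\lfloor\frac{\log\Lambda}{2\log(2C_2)}\Big\rfloor.$$

The network is then $\Lambda$-Lipschitz, and for large $\Lambda$ it collapses with probability at most $\exp(-c\log^2\Lambda)$. $\square$
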